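# On the failure of threshold control in tandem queues with model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Jain, Lim and Shanthikumar proved that a threshold policy is optimal for a single-stage queue whose arrival and departure intensities are subject to relative entropy ambiguity. We show that this result does not extend to two stations in tandem, even with constant capacities and linear holding costs. Suppose the second station is more ambiguous than the first. For every $N$ we construct a system in which, for one fixed length of the second queue, the lengths of the first queue at which admission is optimal form more than $N$ separate intervals. Threshold admission can also fail when both stations have the same finite ambiguity parameter. Monotone admission can fail whenever at least one station is ambiguous. In each case the failure occurs at states that every optimal stationary policy visits with positive probability from an empty system. The examples use a small discount rate and a small arrival capacity.

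**Keywords** Threshold control · Tandem queues · Relative entropy · Robust optimization · Counterexample

**Mathematics Subject Classification** 60K25 · 90C40

## 1 Introduction

We study two stations in tandem. A controller chooses the intensities of arrivals, of transfers from the first station to the second, and of departures, each subject to a constant capacity. Jobs cost a fixed amount on entry, earn a fixed amount on exit, and incur linear holding costs in between. The controller distrusts the model, and so maximizes discounted profit against an adversary who can distort each intensity at a relative entropy cost.

For one station without ambiguity, the optimality of threshold control is classical; see Chen and Yao [3]. Jain, Lim and Shanthikumar [9] proved that it holds for arbitrary, separate levels of ambiguity in arrivals and departures, and they proposed multistage networks as an extension. There is good reason to expect such an extension. Without ambiguity, optimal policies for queues in series are monotone (Rosberg, Varaiya and Walrand [12], Ghoneim and Stidham [6], Weber and Stidham [16]; see also [10, 14]). In particular, a job that is refused in one state is also refused when either queue is longer. This suggests two questions: (i) does threshold admission survive when a second station and ambiguity are both present, and (ii) if not, does a bounded number of thresholds suffice?

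The answer to both is no. Let $\theta_1,\theta_2\in(0,\infty]$ be the confidence levels in the two stations, where $\infty$ means no ambiguity. For any confidence level in the arrivals, we construct the following examples.

- If $\theta_2<\theta_1$, the optimal decision can alternate between admission and rejection any prescribed number of times as the first queue grows (Theorem 1).
- If $\theta_1=\theta_2<\infty$, it can be optimal to refuse a job, yet accept it when the first queue is one job longer (Theorem 2). This includes the standard model with a single ambiguity parameter.
- If $\theta_1<\infty$, it can be optimal to refuse a job, yet accept it when the second queue is one job longer (Proposition 3).

No capacity or confidence level depends on the state. Each example therefore has a monotone optimal policy once the ambiguity is removed.

The related threshold results that we know of concern problems that are one-dimensional, either exactly [13, 15] or after a heavy-traffic reduction to the workload (Cohen [4, 5]). Atar, Dupuis and Shwartz [1] solve a risk-sensitive overflow problem for tandem queues in the large deviation limit. Hajek [7] found nonconvex value functions without ambiguity, by enlarging the class of networks. We know of no earlier example in which relative entropy ambiguity alone destroys threshold admission in a tandem line.

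Section 2 formulates the model. Section 3 derives the dynamic programming equation and reduces it to a recursion for a system without arrivals. Section 4 contains the main construction, and Sect. 5 treats the other confidence levels.

## 2 Model formulation

### 2.1 Nominal model

The state is $x=(k,j)\in\mathbb Z_+^2$, with $k$ jobs at station 1 and $j$ at station 2. Events $0,1,2$ are an arrival, a transfer and a departure. They change the state by
$$d_0=(1,0),\qquad d_1=(-1,1),\qquad d_2=(0,-1),$$
and earn $r_0=-c$, $r_1=0$ and $r_2=p$, where $p>c>0$. Event $i$ is available at $x$ if $x+d_i\in\mathbb Z_+^2$. Sums over events include only the available ones.

The controller chooses predictable intensities $\lambda_i(t)\in[0,z_i]$, equal to zero for unavailable events. Holding costs accrue at rate
$$g(k,j)=h_1k+h_2j,\qquad 0<h_1<h_2,$$
and the discount rate is $\delta>0$. A policy is *stationary* if its intensities depend only on the current state $X_{t-}$.

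### 2.2 Robust model

We use discounted relative entropy [8], with a separate weight $\theta_i\in(0,\infty]$ for each event as in [9]. Nature chooses positive, bounded, predictable processes $\kappa_i(t)$, and event $i$ then has intensity $\kappa_i\lambda_i$ (see [2]). The payoff is
$$V(x,\lambda,\kappa)=\mathbb E_x\int_0^\infty e^{-\delta t}\Big[\sum_i\lambda_i\big(\kappa_ir_i+\theta_i(\kappa_i\ln\kappa_i+1-\kappa_i)\big)-g(X_t)\Big]dt,$$
where the expectation uses the distorted intensities. If $\theta_i=\infty$, then $\kappa_i\equiv1$ and the penalty is zero. The robust value is
$$V(x)=\sup_\lambda\inf_\kappa V(x,\lambda,\kappa).$$

Given the $\theta_i$, a *system* is a choice of the positive constants $z_0,z_1,z_2,h_1,h_2,c,p,\delta$. Multiplying $c,p,h_1,h_2$ and all the $\theta_i$ by one constant leaves the optimal policies unchanged. We may therefore normalize any one finite $\theta_i$ to 1.

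## 3 Characterization of optimal policies

### 3.1 The dynamic programming equation

As in [9, 11], nature's minimization produces the function
$$G_\theta(s)=\min_{\kappa>0}\{\kappa s+\theta(\kappa\ln\kappa+1-\kappa)\}=\theta(1-e^{-s/\theta}),\qquad G_\infty(s)=s.$$
Put $H_i(s)=z_iG_{\theta_i}(s^+)$, where $s^+=\max(s,0)$. This function is nondecreasing and $z_i$-Lipschitz. On $[0,\infty)$ it is concave and strictly increasing, with supremum $z_i\theta_i$. The dynamic programming equation is
$$\delta V(x)+g(x)=\sum_iH_i(\Delta_i(x)),\qquad \Delta_i(x)=r_i+V(x+d_i)-V(x).\tag{1}$$

We call $x$ an *admission state* if $\Delta_0(x)>0$ and a *rejection state* if $\Delta_0(x)<0$. We call $x$ *reachable* if some path from $(0,0)$ to $x$ uses only events with $\Delta_i>0$.

**Proposition 1** *The robust value solves (1), and it is optimal to use full capacity for event $i$ when $\Delta_i>0$ and zero intensity otherwise. Every stationary policy that is optimal from $(0,0)$ visits each reachable state with positive probability. It has $\lambda_0=z_0$ at reachable admission states and $\lambda_0=0$ at reachable rejection states. Finally, as $z_0\downarrow0$, $V$ converges to the solution of (1) with $z_0=0$.*

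*Proof* For $U=V+g/\delta$ and any $\nu\ge z_0+z_1+z_2$, equation (1) reads
$$U(x)=\frac1{\delta+\nu}\Big[\nu U(x)+\sum_iH_i\big(r_i-g(d_i)/\delta+U(x+d_i)-U(x)\big)\Big].$$
The right side is monotone in $U$, and adding a constant to $U$ adds $\nu/(\delta+\nu)$ times that constant. It is therefore a contraction on bounded functions. Its fixed point depends continuously on $z_0\ge0$.

Let $V$ be the corresponding solution of (1). It has bounded increments, so Dynkin's formula gives
$$V(x,\lambda,\kappa)=V(x)+\mathbb E_x\int_0^\infty e^{-\delta t}\sum_i\Big[\lambda_i\big(\kappa_i\Delta_i+\theta_i(\kappa_i\ln\kappa_i+1-\kappa_i)\big)-H_i(\Delta_i)\Big]dt.$$
Under the stated policy, every summand is nonnegative for every $\kappa$. Against $\kappa_i=e^{-\Delta_i/\theta_i}$, the summands are $\lambda_iG_{\theta_i}(\Delta_i)-H_i(\Delta_i)\le0$ for every $\lambda$. Hence $V$ is the robust value and the stated policy is optimal.

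For a stationary policy that is optimal from $(0,0)$, these last summands must vanish at every state visited with positive probability. At such a state, $\lambda_i=z_i$ if $\Delta_i>0$ and $\lambda_i=0$ if $\Delta_i<0$. Induction along a path from $(0,0)$ finishes the proof. □

### 3.2 The clearing problem

We next define the undiscounted robust cost $W:\mathbb Z_+^2\to[0,\infty]$ of emptying a system without arrivals. Set $W(0,0)=0$. For $x\ne(0,0)$, proceed by induction on $2k+j$ and let
$$F_x(w)=\sum_{i\in\{1,2\}}H_i\big(w-W(x+d_i)\big),\qquad H_i(-\infty)=0.$$
The function $F_x$ is continuous and nondecreasing. It vanishes for $w\le0$ and is strictly increasing where positive. Let $W(x)$ be the unique solution of $F_x(w)=g(x)$, or $\infty$ if there is none.

**Proposition 2** *For fixed $p$ and $c$,*
$$\lim_{\delta\downarrow0}\lim_{z_0\downarrow0}\,[\,p(k+j)-V(k,j)\,]=W(k,j).$$

*Proof* Denote the inner limit by $W^\delta$. By Proposition 1, $W^\delta(0,0)=0$, and $w=W^\delta(x)$ solves
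$$\delta w-\delta p(k+j)+\sum_{i\in\{1,2\}}H_i\big(w-W^\delta(x+d_i)\big)=g(x).$$
The left side is increasing in $w$. By induction on $2k+j$, it converges to $F_x(w)$ for each real $w$. The limit is below $g(x)$ for $w<W(x)$ and above $g(x)$ for $w>W(x)$. Thus $W^\delta(x)\to W(x)$. □

At states where $W$ is finite, write
$$u(k,j)=W(k,j)-W(k,j-1),\qquad v(k,j)=W(k,j)-W(k-1,j+1),$$
$$D(k,j)=W(k+1,j)-W(k,j).$$
In the limit of Proposition 2,
$$\Delta_0(k,j)\to p-c-D(k,j),\qquad \Delta_1(k,j)\to v(k,j).\tag{2}$$
Any finite list of strict signs on the right therefore holds on the left, if we take first $\delta$ and then $z_0$ small enough. This is true for every $\theta_0$, and all our examples are obtained in this way.

By definition,
$$H_1(v(k,j))+H_2(u(k,j))=g(k,j),\tag{3}$$
where the first term is absent if $k=0$ and the second if $j=0$. When the values involved are finite, we also have
$$v(k,j)-v(k,j-1)=u(k,j)-u(k-1,j+1),\tag{4}$$
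$$D(k,0)=v(k+1,0)+u(k,1),\qquad D(k,j)=u(k+1,j)+v(k+1,j-1)\quad(j\ge1).\tag{5}$$

**Lemma 1**

(a) *$W(k,j)$ is nondecreasing in $j$.*

(b) *If $g(k,j)\ge z_2\theta_2$, then $W(k,j)=\infty$.*

(c) *If $W(k,j-1)<\infty$ and $g(k,j)<z_2\theta_2$, then $W(k,j)<\infty$ and $u(k,j)\le H_2^{-1}(g(k,j))$. If $W(k-1,1)<\infty$ and $h_1k<z_1\theta_1$, then $W(k,0)<\infty$ and $v(k,0)=H_1^{-1}(h_1k)$.*

*Proof* For (a), use induction on $k$ and take a real $w\le W(k,j-1)$. If $k=0$, then $F_{(k,j)}(w)=0$. Otherwise
$$F_{(k,j)}(w)=H_1(w-W(k-1,j+1))\le H_1(w-W(k-1,j))\le F_{(k,j-1)}(w)\le g(k,j-1).$$
In both cases $F_{(k,j)}(w)<g(k,j)$, so $W(k,j)>w$.

For (b), use induction on $k$ again. Since $h_2>h_1$, a transfer is either unavailable or leads to a state with $W=\infty$. Hence $F_{(k,j)}<z_2\theta_2$ everywhere. Part (c) is immediate from the definition. □

## 4 Arbitrarily many switches

**Theorem 1** *Let $\theta_0\in(0,\infty]$, let $0<\theta_2<\theta_1\le\infty$, and let $N\ge1$. There are a system, an integer $j^*$ and integers $n_0<n_1<\dots<n_{2N}$ such that every $(n_i,j^*)$ is reachable, and is an admission state for even $i$ and a rejection state for odd $i$.*

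By Proposition 1, every stationary policy that is optimal from the empty system then admits on at least $N+1$ separate intervals of the line $j=j^*$.

Informally, the construction works as follows. The controller limits station 2 to some number $b$ of jobs. When $j$ is far below $b$, nature slows station 1. When $j$ is close to $b$, nature slows station 2 instead. As $k$ grows, a slowdown of station 2 becomes more costly, and the controller lowers $b$. Because $b$ is an integer, it falls in isolated steps, and each step adds a fixed amount to $W(k,j^*)$. Thus $W(\cdot,j^*)$ is nearly a linear function plus a staircase, and its increments oscillate. We prove this by comparison with explicit upper and lower solutions of (3).

### 4.1 Choice of parameters

Normalize $\theta_2=1$ and write $\theta=\theta_1>1$. Fix
$$\ell=N+1,\qquad \varepsilon=\frac1{60\ell},\qquad \alpha=\frac{1-1/\theta}{4}.$$
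Let $m$ be an even integer. All statements in this section hold for $m$ sufficiently large in terms of $N$ and $\theta$, and constants in $O(\cdot)$ depend only on $N$ and $\theta$. Put
$$\eta=e^{-\ell m},\qquad \xi=\eta e^{-\alpha m},\qquad J=(\ell+\tfrac12)m,\qquad P=4\lceil m^3/\eta\rceil .$$
Note that $P\xi\to0$. The system has
$$z_2=1,\quad z_1=\frac{1-e^{-m}}{G_\theta(m)},\quad h_2=\eta e^{-m},\quad h_1=\frac{h_2}P,\quad c=1,\quad p-c=m+\frac mP,$$
and we take $j^*=J-1$. Thus $H_1(m)=H_2(m)=1-e^{-m}$ and $1/(2m)\le z_1\le1$.

Define $t(k)=(1-e^{-m}-h_1k)/h_2$, which decreases by $1/P$ at each step. Then
$$1-g(k,j)=e^{-m}\big(1-\eta(j-t(k))\big).\tag{6}$$
For $b\in\{J,\dots,J+N\}$, let $k_b$ be the least integer with $t(k_b)\le b+3/4$, and put $K_b=k_b+P/2+J$. Then $k_{b-1}=k_b+P$ for $b>J$, and
$$b+\tfrac15\le t(k)\le b+\tfrac34\qquad(k_b\le k\le K_b).\tag{7}$$

We only consider $k\le K_J$. Let
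$$\mu_k=H_1^{-1}(h_1k)<m,\qquad M(k,j)=-\ln(1-g(k,j)),\qquad Y(k,j)=W(k,j)-W(k,0).$$
By Lemma 1, $W(k,j)$ is finite exactly when $g(k,j)<1$. At such states $v(k,0)=\mu_k$ and $0\le u(k,j)\le M(k,j)$.

On $(0,m]$ we have $H_1'\ge e^{-m/\theta}/(2m)$, and $H_1(m)-H_1(\mu_k)=h_2t(k)$. Since $\theta>1$, it follows that
$$0<\mu_{k+1}-\mu_k\le\eta/P\quad(k<K_J),\qquad m-\xi\le\mu_k<m\quad(k_{J+N}\le k\le K_J).\tag{8}$$

### 4.2 An upper bound

Let $\gamma=1-\varepsilon$ and define
$$\psi(y)=\begin{cases}\varepsilon m\,e^{y/m},&y\le0,\\ \varepsilon m-1+y+e^{-\gamma y},&y\ge0.\end{cases}$$
This function is positive, convex and continuously differentiable, with $0<\psi'<1$. For $y\ge0$ it satisfies $y\le\psi(y)\le y+\varepsilon m$.

**Lemma 2** *Let $\tau,\mu\in[m/4,m]$ and $y\in\mathbb R$. Put $U=\psi(y)-\psi(y-\tau)$ and $A=(\psi(y+\mu)-\psi(y))/\mu$. Then*
$$1-e^{-U}\ge(1-e^{-\tau})A+\tfrac12A(1-A).$$

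*Proof* If $y\le-m$, then $A\le\varepsilon e^{1+y/m}\le\varepsilon$ and $U\ge\varepsilon me^{y/m}/5\ge3A$. Hence $1-e^{-U}\ge3A/2$, which suffices.

For $y\ge-m$ it is enough to show that $e^{-U}-e^{-\tau}\le(1-A)/4$, because $e^{-\tau}\le1/4$. By convexity of $\psi$,
$$1-A\ge e^{-\gamma y^+}(1-e^{-\gamma\mu})/\mu\ge e^{-\gamma y^+}/(2m).$$
It therefore suffices to prove
$$e^{-U}-e^{-\tau}\le e^{-\gamma y^+}/(8m).\tag{9}$$

For $-m\le y\le0$ we have $U\ge\varepsilon e^{-2}\tau$. For $0\le y\le\tau$ we have $U\ge y-1+\varepsilon e^{-1}(\tau-y)$. In both cases $U\ge\gamma y^++\varepsilon\tau/8-1$, which gives (9).

For $y\ge\tau$ we have $\tau-U\le e^{-\gamma(y-\tau)}\le1$. Hence $e^{-U}-e^{-\tau}\le2e^{-\varepsilon\tau}e^{-\gamma y}$, which again gives (9). □

Put $\bar y=(1+2\varepsilon)\ell m$ and $\tau_k=\mu_k-\eta/16$.

**Lemma 3** *Let $J\le b\le J+N$. If $k\le K_b$, $\mu_k\ge2m/5$ and $0\le j\le b$, then*
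$$Y(k,j)\le\psi\big(\bar y+\tau_k(j-b+1)\big).$$

*Proof* Let $k'$ be the least $k$ with $\mu_k\ge m/3$. We first show that
$$M(k,b)\le\mu_k-\eta/8\qquad(k'\le k\le K_b).\tag{10}$$
This is equivalent to $H_2(\mu_k-\eta/8)-H_1(\mu_k)\ge h_2b$. It holds at $k=K_b$, where (6)–(8) give $M(k,b)\le m-\eta/6$ and $\mu_k\ge m-\xi$. The function $H_2(s-\eta/8)-H_1(s)$ has derivative $e^{\eta/8-s}-z_1e^{-s/\theta}<0$ for $s\ge m/3$. So (10) holds for the smaller values of $k$ as well.

Now define
$$Z_k=\max\{\bar y,\ mb-(k-k')\eta/32\},\qquad y(k,j)=Z_k+\tau_k(j-b+1).$$
By (8), $\mu_k\ge2m/5$ implies $k-k'>32mb/\eta$, and hence $Z_k=\bar y$. It is thus enough to prove
$$Y(k,j)\le\psi(y(k,j))\qquad(k'\le k\le K_b,\ 0\le j\le b).$$

We use induction on $k$, and on $j$ for fixed $k$. The case $j=0$ holds because $\psi>0$. For $k=k'$, (10) gives $Y(k',j)\le j\tau_{k'}\le y(k',j)\le\psi(y(k',j))$.

Suppose the bound first fails at $(k,j)$, with $k>k'$ and $j\ge1$. Take $U$ and $A$ from Lemma 2 with $y=y(k,j)$, $\tau=\tau_k$ and $\mu=\mu_k$. Then $u(k,j)>U$.

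If $j=b$, then $y-\tau_k\ge\bar y$. Since $e^{-\gamma\bar y}\le\eta/16$, we get $U\ge\mu_k-\eta/8\ge M(k,b)$. This contradicts $u\le M$.

If $j<b$, then (8) gives
$$y(k-1,j+1)-y=(Z_{k-1}-Z_k)+\tau_{k-1}+(\tau_k-\tau_{k-1})(b-1-j)\le\frac\eta{32}+\tau_k+\frac{b\eta}P\le\mu_k.$$
Also $D(k-1,0)\ge\mu_k$ by (5). Therefore
$$v(k,j)=Y(k,j)-Y(k-1,j+1)+D(k-1,0)\ge\psi(y)-\psi(y+\mu_k)+\mu_k=(1-A)\mu_k.$$
Concavity yields $H_1(v(k,j))\ge(1-A)h_1k$.

Since $y\ge-mb$, we have
$$A\ge\varepsilon e^{-b}\ge\varepsilon e^{-N}\eta e^{-m/2}\ge2h_2j.$$
Moreover $1-e^{-\tau_k}\ge g(k,j)$ by (10). Lemma 2 now gives $H_2(u(k,j))>Ag(k,j)+(1-A)h_2j$. Adding the two bounds gives $H_1(v)+H_2(u)>g$, contrary to (3). □

**Lemma 4** *We have $D(k,0)\le m+\xi$ for $0\le k<K_J$, and $D(k,0)\ge m-\xi$ for $k_{J+N}\le k<K_J$.*

*Proof* By (5), $D(k,0)=\mu_{k+1}+u(k,1)$. The lower bound follows from (8).

If $\mu_k<2m/5$, then (10) at $\max(k,k')$ gives $u(k,1)\le M(k,1)<2m/5$. Hence $D(k,0)<m$.

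If $\mu_k\ge2m/5$, then Lemma 3 with $b=J$ gives
$$u(k,1)=Y(k,1)\le\varepsilon m\exp\big((\bar y-\tau_k(J-2))/m\big)<1.$$
This settles the case $\mu_k<m-2$. If $\mu_k\ge m-2$, the exponent is at most $-J+O(1)$, so $u(k,1)=O(m\eta e^{-m/2})\le\xi$. □

### 4.3 A lower bound

Put $\underline y=(1-2\varepsilon)\ell m$ and $\sigma=m+\eta/16$.

**Lemma 5** *Let $J\le b\le J+N$. For $k_b+P/4\le k\le K_b$ and all $j\ge0$,*
$$Y(k,j)\ge\underline y+\sigma(j-b+1)-1.$$

*Proof* Let $q=\eta/(16\sigma)$ and define
$$R(n)=\frac{2m}\eta(1-q)^{n-k_b},\qquad y(k,j)=\underline y+\sigma(j-b+1)-R(k+j),$$
$$\varphi(y)=\tfrac1{10}e^{-(1+\varepsilon)y^+},\qquad \chi(y)=\max\{0,\ y+\varphi(y)\}.$$
We have $\chi(y)\ge y$, and $R(n)\le1$ for $n\ge k_b+P/4$. It is thus enough to prove
$$Y(k,j)\ge\chi(y(k,j))\qquad(k_b\le k\le K_b,\ j\ge0).$$

We use the same order of induction as before. For $j=0$ we have $y(k,0)<-1$, so the right side is zero. For $k=k_b$, finiteness of $Y(k,j)$ requires $j<b+1+1/\eta$ by (6). For these $j$,
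$$R(k_b+j)=(2-o(1))m/\eta,\qquad \underline y+\sigma(j-b+1)\le(1+o(1))m/\eta,$$
so the right side is again zero.

Suppose the bound first fails at $(k,j)$, with $k>k_b$ and $j\ge1$. Write
$$y=y(k,j),\qquad y'=y(k,j-1),\qquad \tau=y-y'=\sigma+qR(k+j-1),\qquad f=\max\{-y',\varphi(y')\}.$$
Then $W(k,j)$ is finite, $\chi(y)=y+\varphi(y)>0$ and $\chi(y')=y'+f$. We have $y(k-1,j+1)=y+\sigma$, and $D(k-1,0)\le\sigma$ by Lemma 4. The induction hypothesis therefore gives
$$v(k,j)<\varphi(y),\qquad u(k,j)<\tau+\varphi(y)-f.$$
Equation (3) says that $e^{-u}=1-g+H_1(v)$. Using (6) and $z_1\le1$, we obtain
$$e^{f-\varphi(y)}<e^{\zeta}+e^\tau\varphi(y),\qquad\text{where }\zeta=\tau-m-\eta(j-t(k)).\tag{11}$$

We claim that $\zeta\le f/4$. Substituting $R(k+j-1)=\underline y+\sigma(j-b)-y'$ and using (7) gives
$$\zeta\le\tfrac{13}{16}\eta-\tfrac{15}{16}\eta(j-b)+q(\underline y-y').$$
Since $R>0$, we also have $\sigma(j-b)>y'-\underline y$. If $y'>\underline y$, then the integer $j-b$ is at least 1, so $\zeta<0$. If $y'\le\underline y$, then
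$$\zeta\le\eta+\eta(\underline y-y')/\sigma\le\eta(1+\ell+f),\qquad f\ge\varphi(\underline y)\ge\eta^{1-\varepsilon}/10.$$
The claim follows in both cases.

It remains to contradict (11). If $y'\ge-1$, then $y>0$ and
$$\varphi(y)\le e^\tau\varphi(y)\le e^{2-\varepsilon m}\varphi(y')\le f/4.$$
So (11) gives $e^{3f/4}<e^{f/4}+f/4$, which is false for $f>0$.

If $y'<-1$, then $f=-y'>1$ and $e^\tau\varphi(y)\le e^{\tau-y}/10=e^f/10$. Dividing (11) by $e^f$ gives $e^{-1/10}<e^{-3/4}+1/10$, which is also false. □

### 4.4 Transfers and the proof of the theorem

**Lemma 6** *If $k_{J+N}<k\le K_J$ and $0\le j\le J-2$, then $v(k,j)>0$.*

*Proof* By (6), both $M(k,i)$ and $M(k-1,i)$ equal $m+O(m\eta)$ for $i\le J$. Suppose that $v(k,j)\le0$. We show by induction on $r=0,\dots,\ell-1$ that $i=j-r$ is at least 1 and
$$v(k,i)^+=O(m\eta e^{(r-1)m}),\qquad u(k,i)\ge m-O(m\eta e^{rm}).$$

The first estimate holds for $r=0$. Whenever it holds, it excludes $i=0$, because $v(k,0)\ge m-\xi$. It also implies the second estimate, because $e^{-u}\le1-g+v^+$ by (3). Finally, (4) gives
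$$v(k,i-1)\le v(k,i)+M(k-1,i+1)-u(k,i)\le O(m\eta e^{rm}),$$
which is the first estimate for $r+1$.

Since $\eta e^{(\ell-1)m}=e^{-m}$, summing the estimates for $u$ gives $Y(k,j)\ge\ell m-o(1)$. But Lemma 3 with $b=J$ gives
$$Y(k,j)\le\psi(\bar y-\tau_k)\le(\ell-1)m+m/20,$$
a contradiction. □

*Proof of Theorem 1* For $k\in\{k_b+P/4,\ k_b+P/2\}$, Lemmas 3 and 5 and (8) give
$$\big|Y(k,j^*)-(\ell+J-b)m\big|\le3\varepsilon\ell m=m/20.$$
Also
$$D(k,j^*)=Y(k+1,j^*)-Y(k,j^*)+D(k,0).$$
We sum this identity, using Lemma 4 and $P\xi\to0$. For $J\le b\le J+N$,
$$\sum_{k=k_b+P/4}^{k_b+P/2-1}\big(D(k,j^*)-m\big)\le\frac m{10}+o(1)<\frac P4\cdot\frac mP.$$
For $J<b\le J+N$,
$$\sum_{k=k_b+P/2}^{k_{b-1}+P/4-1}\big(D(k,j^*)-m\big)\ge\frac{9m}{10}-o(1)>\frac{3P}4\cdot\frac mP.$$

The two sums have $P/4$ and $3P/4$ terms, and $p-c=m+m/P$. Each range of the first kind therefore contains a $k$ with $D(k,j^*)<p-c$. Each range of the second kind contains a $k$ with $D(k,j^*)>p-c$. The $2N+1$ ranges alternate as $b$ decreases, and this defines $n_0<\dots<n_{2N}$.

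By Lemma 4, $D(k,0)\le m+\xi<p-c$ for all $k<K_J$. So there is a path of strictly profitable arrivals from $(0,0)$ to $(n_i+j^*,0)$. By Lemma 6, $j^*$ transfers with $v>0$ lead from there to $(n_i,j^*)$. Only finitely many strict inequalities have been used, so (2) completes the proof. □

## 5 Other levels of ambiguity

Theorem 1 uses the separate confidence levels introduced in [9]. Threshold admission can also fail when the two stations have the same level.

**Theorem 2** *Let $\theta_0\in(0,\infty]$ and $0<\theta_1=\theta_2<\infty$. There are a system and an integer $K$ such that $(K-1,2)$ is a reachable rejection state and $(K,2)$ is a reachable admission state.*

*Proof* Normalize $\theta_1=\theta_2=1$. For large $K$, take
$$h_1=1,\quad h_2=3,\quad z_1=K+2,\quad z_2=K+8,\quad c=1,\quad p-c=\ln(4z_1z_2/K).$$
By Lemma 1, $W(k,j)$ is finite for $k\le K+1$, $j\le2$, and for $k\le K-2$, $j=3$. The same lemma gives $W(K-1,3)=W(K,3)=\infty$.

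Put $a=z_1e^{-v}$ and $s=z_2e^{-u}$. For $k,j\ge1$, equations (3) and (4) become
$$\min\{a(k,j),z_1\}+s(k,j)=z_1+z_2-g(k,j),\qquad \frac{s(k,j)}{a(k,j)}=\frac{s(k-1,j+1)}{a(k,j-1)},\tag{12}$$
the second when $W(k-1,j+1)<\infty$. Equation (3) also gives
$$a(k,0)=K+2-k,\qquad s(k,j)\ge z_2-g(k,j),\qquad s(K,2)=2,\qquad s(K+1,2)=1.$$

For $1\le k\le K+1$ we have $s(k-1,2)\ge K+3-k>a(k,0)$, and so $s(k,1)>a(k,1)$. By (12), $s(k,1)>K/2$, and this holds for $k=0$ too.

If $k\ge3$, then $a(k,1)<z_1$, since otherwise $s(k,1)=K+5-k\le z_1\le a(k,1)$. Hence
$$v(k,1)>0,\qquad a(k,1)=\frac{(2K+7-k)(K+2-k)}{K+2-k+s(k-1,2)}\qquad(3\le k\le K+1).\tag{13}$$

Write $S_i=s(K-i,2)$. We claim that $S_1\to\infty$ as $K\to\infty$. For $1\le i\le K-3$ we have $s(K-i-1,3)\ge i$ and $a(K-i,2)\ge K+4+i-S_i$. Then (12) and (13) give
$$S_i\ge\frac{K+4+i-S_i}{K+7+i}\Big(i+\frac{i}{i+2}S_{i+1}\Big).$$
If $S_1$ were bounded along a subsequence, then so would each $S_i$ be. A diagonal subsequence would give finite limits $L_i\ge0$ with $L_i\ge i+iL_{i+1}/(i+2)$, that is,
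$$\frac{L_i}{i(i+1)}\ge\frac1{i+1}+\frac{L_{i+1}}{(i+1)(i+2)}.$$
Summing gives $L_1/2\ge\sum_{i\ge1}1/(i+1)=\infty$. This proves the claim.

Let $\Pi(k,j)=z_1z_2e^{-D(k,j)}$, so that $p-c-D$ has the sign of $\Pi-K/4$. By (5) and (13),
$$\Pi(k,0)>K/2\quad(k\le K),\qquad \Pi(K,1)>K/2,$$
$$\Pi(K,2)=\frac{K+6}3,\qquad \Pi(K-1,2)=\frac{4(K+7)}{2+S_1}.$$
For large $K$, the last quantity is below $K/4$ and all the others are above it.

Strictly profitable arrivals thus lead to $(K+1,0)$, and a transfer leads on to $(K,1)$. From there a transfer leads to $(K-1,2)$, while an arrival followed by a transfer leads to $(K,2)$. All these transfers have $v>0$. Now apply (2). □

When the first station is ambiguous, monotonicity in the second queue can fail in states with at most two jobs.

**Proposition 3** *Let $\theta_1<\infty$ and $\theta_0,\theta_2\in(0,\infty]$. There is a system in which $(1,0)$ is a reachable rejection state and $(1,1)$ is a reachable admission state.*

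*Proof* Take $z_1=1$, $h_2=\theta_1$ and $z_2$ with $z_2\theta_2>3\theta_1$, and let $h_1\uparrow\theta_1/2$. By Lemma 1, $W(k,j)$ is finite and $u(k,j)$ stays bounded for $k,j\le2$. Also $v(1,0)$ stays bounded, while $v(2,0)\to\infty$. By (4), $v(2,1)\to\infty$, and then (3) gives $H_2(u(2,1))\to h_2$.

On the other hand, $H_2(u(1,1))>h_2$ for every $h_1\le\theta_1/2$. Otherwise $u(1,1)<u(0,2)$, because $H_2(u(0,2))=2h_2$. Then (4) would give $v(1,1)<v(1,0)$, so $H_1(v(1,1))<h_1$, contradicting (3).

The value $u(1,1)$ is continuous in $h_1$ at $\theta_1/2$. For $h_1$ close to $\theta_1/2$, we therefore have
$$D(1,1)-D(1,0)=u(2,1)-u(1,1)<0.$$
By (5), $D(1,0)$ and $D(1,1)$ tend to infinity, while $D(0,0)$ and $D(0,1)$ stay bounded. Choose $p-c$ strictly between $D(1,1)$ and $D(1,0)$. The result follows from (2), using the path $(0,0)\to(1,0)\to(0,1)\to(1,1)$. □

**Corollary 1** *If at least one of $\theta_1,\theta_2$ is finite, then for every $\theta_0$ there is a system in which no stationary policy with arrival intensity nonincreasing in both queue lengths is optimal from $(0,0)$.*

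*Proof* If $\theta_1<\infty$, use Proposition 3. Otherwise $\theta_2<\theta_1$ and Theorem 1 applies. In both cases conclude by Proposition 1. □

## 6 Conclusion

The threshold theorem of [9] does not extend from one station to two. When the downstream station is the more ambiguous, it cannot be repaired by allowing any fixed number of thresholds for each length of the second queue. Threshold admission can also fail under a common ambiguity level, and ambiguity at either station is enough to destroy monotone admission.

Our results concern exact optimality. The examples have a small discount rate and a small arrival capacity, and those of Theorems 1 and 2 involve very long queues. We have not bounded the fraction of profit that the best threshold policy loses. Three structural questions also remain open: whether the number of switches is bounded when $\theta_1=\theta_2$, when admission has a threshold in the first queue if $\theta_1<\theta_2$, and whether admission is monotone when only the arrivals are ambiguous.
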